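# Fast-Forwarding Forward–Backward

Claude

*Autonomous unpublished manuscript*

***Abstract*—Forward–Backward splitting adapts automatically to the problem it is solving. FISTA has a better worst case, but loses this property. Liang and Schönlieb proposed a modified FISTA with a "lazy start" as a compromise. We show that no compromise is needed when oracle calls can be made in parallel. Applied to a whole trajectory, their parameter rule reproduces any composition of $T$ convex gradient or proximal steps to relative accuracy $\varepsilon$ in $2\sqrt{T\log(7/\varepsilon)}$ rounds. We prove a matching lower bound for all randomised methods, including the constant $2$, and determine the exact exponential rate of the error for every number of rounds below $T$. It follows that Forward–Backward splitting admits a quadratic speed-up in parallel time, up to a logarithm, on every individual convex problem. The same holds for every sample path of the stochastic gradient and Langevin algorithms.**

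## I. Introduction

### A. Problem statement

Let $\mathcal H$ be a real Hilbert space. Our starting point is the problem

$$\min_{x\in\mathcal H}\ \Phi(x)\stackrel{\rm def}{=}R(x)+F(x),\tag{$\mathcal P$}$$

under the usual assumptions:

**(A.1)** $R$ is proper, convex and lower semi-continuous;

**(A.2)** $F$ is convex with an $L$-Lipschitz gradient;

**(A.3)** $\Phi$ attains its infimum.

With $\gamma=1/L$, Forward–Backward splitting (FBS) iterates the map $\mathrm{prox}_{\gamma R}\circ(\mathrm{Id}-\gamma\nabla F)$. Both factors are proximity operators, because a convex function with a $1$-Lipschitz gradient is a Moreau envelope [2, Theorem 18.15]. FBS is therefore an example of a **proximal chain**

$$z_n=(1-\lambda_n)z_{n-1}+\lambda_n\,\mathrm{prox}_{\varphi_n}(z_{n-1}),\qquad n=1,\dots,T,\tag{1}$$

where $\lambda_n\in\,]0,1]$ and the $\varphi_n$ are proper, convex and lower semi-continuous. No relation between the $\varphi_n$ is assumed. We write

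$$\tau=\sum_{n=1}^T\lambda_n,\qquad D=\max_{n\le T}\|z_n-z_0\|.$$

### B. Forward–Backward splitting versus FISTA

FISTA [3] improves the worst-case rate of FBS from $O(1/k)$ to $O(1/k^2)$. On a given problem it can still be the slower method. FBS benefits from local strong convexity without knowing about it, whereas FISTA oscillates [4].

To address this, Liang and Schönlieb [1] introduced the "**FISTA-Mod**" rule

$$t_k=\frac{p+\sqrt{q+rt_{k-1}^2}}{2},\qquad t_0=1.\tag{2}$$

They use $p,q$ to keep the method close to FBS for longer (the lazy start), and $r$ to exploit an estimate of the local strong convexity. Restarting and curvature estimation now give accelerated rates under unknown quadratic growth [5], [6]. Such guarantees concern a class of problems. They do not compare the method with what FBS does on the problem at hand.

### C. Accelerating the trajectory itself

The strongest way to retain the behaviour of FBS is to output *its own iterates*, sooner. We ask how much sooner this can be done.

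A *call* returns $\mathrm{prox}_{\varphi_n}(y)$ and the value of $\varphi_n$ there, for a chosen pair $(n,y)$. A *round* is a batch of calls chosen using the answers from earlier rounds. The *width* is the size of the largest batch. Direct evaluation of (1) takes $T$ rounds.

For $1\le N<T$, define

$$\beta(N,T)=\frac{(T-N/2)^{2T-N}}{T^T\,(T-N)^{T-N}}\ \le\ \exp\Big(-\frac{N^2}{4T}\Big).\tag{3}$$

Our main result is that, for $\lambda_n\equiv1$, the best error $\|\hat z-z_T\|/D$ that can be guaranteed in $N$ rounds, in all dimensions, lies between

$$2^{-10}\,(1+N/\sqrt T)^{-7/2}\,\beta(N,T)\qquad\text{and}\qquad 7\,\beta(N,T).$$

The upper bound is attained by an explicit scheme of width $T$, driven by (2) with $p=q=1$ and $r<4$ (Section II). Section III gives consequences for FBS and for stochastic schemes. The lower bound holds for every finite width (Section IV). Up to a power of $T$, it holds even for the task of minimising one smooth function that gradient descent minimises exactly.

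The gain is in rounds: the scheme makes more calls in total than FBS does.

### D. Related work

For a fixed quadratic function, $z_T$ is given by a power of a symmetric operator. The order $\sqrt{T\log(1/\varepsilon)}$ then follows from Chebyshev approximation [7], which also underlies the Carne–Varopoulos bound [8]. Our result is a nonlinear, non-autonomous counterpart of this fact.

Stabilised Runge–Kutta methods use the same polynomials, and are analysed in [9] for quadratics and their perturbations. Momentum methods follow the gradient flow as the step-size vanishes [10], but can be exponentially unstable on convex problems [11]. Iterating on whole trajectories is the idea behind waveform relaxation and Parareal [12], and its Chebyshev acceleration for linear equations is studied in [13]. We know of no earlier bound of order $\sqrt{T\log(1/\varepsilon)}$ for general convex functions.

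Several ingredients are borrowed:

- The doubled step in Lemma II.2 comes from the optimised gradient method and its strongly convex versions [14], [15].
- Its combination with a linear resolvent is modelled on Peaceman–Rachford splitting [16]. That a monotone term need not prevent acceleration is known from [17].
- The lower bound uses random hidden directions, as in [18], [19]. Our hard functions were inspired by the exact lower bound of Drori and Taylor [20].

## II. A FISTA scheme on trajectories

Fix $\rho\in\,]0,1[$, and let $t_k$ follow (2) with $p=q=1$ and $r=4\rho^2$. Thus

$$t_{k+1}^2-t_{k+1}=\rho^2t_k^2.\tag{4}$$

Set

$$t_\infty=\frac1{1-\rho^2},\qquad \sigma=1-(1-\rho)^2,\qquad c_k=\frac{1-(1-\sigma^2)t_{k+1}}{1+2(1-\sigma)t_k}.$$

With $M_0=1$, define

$$M_n=\Big(1-\lambda_n+\frac{\lambda_n}{\sigma}\Big)M_{n-1},\qquad \omega_n=\frac{(1-\sigma)\lambda_n}{\sigma M_nM_{n-1}}.$$

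Since $\omega_n=M_{n-1}^{-1}(M_{n-1}^{-1}-M_n^{-1})$ and $M_n\ge1$, we have $\sum_n\omega_n\le1$.

**Lemma II.1 (The parameters).** *The sequence $t_k$ is non-decreasing, and*

$$t_\infty(1-\rho^{k+1})\le t_k\le t_\infty,\qquad c_k\ge\rho^2,\qquad c_0\cdots c_k\le \mathrm e^2\rho^{2(k+1)}.$$

**Proof.** The map $t\mapsto(1+\sqrt{1+4\rho^2t^2})/2$ is increasing and convex. It fixes $t_\infty$, where its slope is $s=2\rho^2/(1+\rho^2)\le\rho$. As $t_1\ge t_0$, the sequence is non-decreasing, and

$$0\le t_\infty-t_k\le s^k(t_\infty-1)=s^k\rho^2t_\infty.$$

This gives the bounds on $t_k$, and also

$$\sum_{k\ge0}(t_\infty-t_k)\le2\rho^2t_\infty^2,\qquad \sum_{k\ge0}(t_\infty-t_{k+1})\le2\rho^4t_\infty^2.$$

Direct substitution shows that $1-(1-\sigma^2)t_\infty=\rho^2(1+2(1-\sigma)t_\infty)$. Therefore

$$1\le\frac{c_k}{\rho^2}\le\Big(1+\frac{2(1-\sigma)(t_\infty-t_{k+1})}{\rho^2}\Big)\Big(1+2(1-\sigma)(t_\infty-t_k)\Big).$$

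It follows that $\sum_k\log(c_k/\rho^2)\le8(1-\sigma)\rho^2t_\infty^2=8\rho^2/(1+\rho)^2\le2$. □

### A. Two observations

*a) The nonlinear part.* Consider one position of the chain.

**Lemma II.2 (One proximal call).** *Let $\varphi$ be proper, convex and lower semi-continuous. Let $g\in\partial\varphi(\bar x)$ and $B(x)=\varphi(x)-\varphi(\bar x)-\langle g,x-\bar x\rangle$. Given $t\ge1$ and $x,v\in\mathcal H$, put*

$$y=(1-\tfrac1t)x+\tfrac1tv,\qquad x^+=\mathrm{prox}_\varphi(y),\qquad w=v-2t(y-x^+).$$

*Then*

$$4t^2B(x^+)+\|w-\bar x+tg\|^2\le4(t^2-t)B(x)+\|v-\bar x-tg\|^2,$$

*where the term containing $B(x)$ is omitted if $t=1$.*

**Proof.** Put $G=y-x^+-g\in\partial B(x^+)$ and $\tilde v=v-\bar x-tg$. Then

$$w-\bar x+tg=\tilde v-2tG,\qquad \tilde v-tG=(t-1)(x^+-x)+(x^+-\bar x).$$

The subgradient inequality, used at $x$ and at $\bar x$, gives

$$tB(x^+)-(t-1)B(x)\le\langle G,\tilde v-tG\rangle=\frac{\|\tilde v\|^2-\|\tilde v-2tG\|^2}{4t}.\qquad\square$$

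**Observation I:** a single call turns $v$ into $w$ without increasing the total error, however large $t$ is.

*b) The linear part.* Different positions communicate through a linear recursion.

**Lemma II.3 (One sweep).** *Given $\delta_1,\dots,\delta_T\in\mathcal H$, let $\tilde u_0=0$ and*

$$\tilde u_n=\tilde u_{n-1}+\lambda_n\delta_n,\qquad \tilde w_n=\tilde u_{n-1}+(t_k+1)\delta_n,\qquad \tilde v_n=\tilde u_{n-1}-(t_{k+1}-1)\delta_n.$$

*Then*

$$\sum_{n=1}^T\omega_n\|\tilde v_n\|^2+(1-\sigma)t_k\frac{\|\tilde u_T\|^2}{M_T^2}\le c_k\sum_{n=1}^T\omega_n\|\tilde w_n\|^2.$$

**Proof.** Write $t=t_k$, $t'=t_{k+1}$, $c=c_k$, $A=\tilde u_{n-1}$ and $Q=A+\delta_n$. Expanding $\tilde w_n=Q+t\delta_n$ and $\tilde v_n=Q-t'\delta_n$ gives

$$\begin{aligned}\|\tilde w_n\|^2&=(1+t)\|Q\|^2-t\|A\|^2+(t^2+t)\|\delta_n\|^2,\\ \|\tilde v_n\|^2&=(1-t')\|Q\|^2+t'\|A\|^2+(t'^2-t')\|\delta_n\|^2.\end{aligned}$$

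By (4) and $c\ge\rho^2$, the coefficient of $\|\delta_n\|^2$ in $c\|\tilde w_n\|^2-\|\tilde v_n\|^2$ is at least $ct$. Young's inequality gives $\|\delta_n\|^2\ge(1-\sigma)\|Q\|^2-(\sigma^{-1}-1)\|A\|^2$. Hence

$$\begin{aligned}c\|\tilde w_n\|^2-\|\tilde v_n\|^2&\ge\big(c-1+t'+(2-\sigma)ct\big)\|Q\|^2-\big(t'+\tfrac{ct}\sigma\big)\|A\|^2\\&=\big(t'+\tfrac{ct}\sigma\big)\big(\sigma^2\|Q\|^2-\|A\|^2\big),\end{aligned}\tag{5}$$

where the equality follows from the definition of $c$.

Next, $\tilde u_n=(1-\lambda_n)A+(\lambda_n/\sigma)(\sigma Q)$. These two coefficients are non-negative and sum to $M_n/M_{n-1}$. Convexity of $\|\cdot\|^2$ therefore yields

$$(1-\sigma)\Big(\frac{\|\tilde u_n\|^2}{M_n^2}-\frac{\|\tilde u_{n-1}\|^2}{M_{n-1}^2}\Big)\le\omega_n\big(\sigma^2\|Q\|^2-\|A\|^2\big).$$

Multiply (5) by $\omega_n$, insert this inequality and sum over $n$. The sum telescopes, and $t'+ct/\sigma\ge t$. □

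**Observation II:** in a norm that discounts later positions, the sweep turns $w$ back into $v$ with a gain of about $\rho$, and needs no call.

### B. The Trajectory-FISTA scheme

Alternating the two steps gives the following scheme. Subscripts are positions in the chain and superscripts count rounds.

**Algorithm 1:** Trajectory-FISTA

**Initial**: $\rho\in\,]0,1[$, $x_n^0=u_n^0=\hat z_n^0=z_0$ and $d_n^0=0$ for all $n$, and $u_0^k=z_0$ for all $k$.

**for** $k=0,\dots,N-1$:

1. For all $n=1,\dots,T$ in parallel,
$$\begin{aligned}v_n^k&=u_{n-1}^k-(t_k-1)d_n^k,& y_n^k&=(1-\tfrac1{t_k})x_n^k+\tfrac1{t_k}v_n^k,\\ x_n^{k+1}&=\mathrm{prox}_{\varphi_n}(y_n^k),& w_n^k&=v_n^k-2t_k(y_n^k-x_n^{k+1}).\end{aligned}$$
2. Solve the linear recursion
$$d_n^{k+1}=\frac{w_n^k-u_{n-1}^{k+1}}{t_k+1},\qquad u_n^{k+1}=u_{n-1}^{k+1}+\lambda_nd_n^{k+1}.$$
3. Set $\hat z_n^{k+1}=(1-\frac1{t_k})\hat z_n^k+\frac1{t_k}u_n^{k+1}$.

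**return** $\hat z_1^N,\dots,\hat z_T^N$.

**Remark II.4.** Step 2 composes affine maps with scalar slopes. A prefix scan does this with $O(T)$ vector operations in depth $O(\log T)$. Thus no long sequential computation is hidden between the rounds.

### C. Convergence rate of the trajectory

**Theorem II.5 (Fast-forwarding).** *For every chain* (1) *and every $N\ge1$, Algorithm 1 satisfies*

$$\|\hat z_T^N-z_T\|\le\frac{2\mathrm e\,\rho^NM_T}{1-\rho^N}\Big(\sum_{n=1}^T\omega_n\|z_{n-1}-z_0\|^2\Big)^{1/2}\le\frac{2\mathrm e\,\rho^NM_T}{1-\rho^N}\,D.\tag{6}$$

**Remark II.6.** No position uses information from later ones. So (6) also holds with any $n\le T$ in place of $T$, and one run recovers the whole trajectory.

**Proof.** Put $\bar x_n=\mathrm{prox}_{\varphi_n}(z_{n-1})$ and $g_n=z_{n-1}-\bar x_n\in\partial\varphi_n(\bar x_n)$, so that $z_n=z_{n-1}-\lambda_ng_n$. Let $B_n\ge0$ be the corresponding function from Lemma II.2. Define

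$$\tilde v_n^k=v_n^k-\bar x_n-t_kg_n,\qquad \tilde w_n^k=w_n^k-\bar x_n+t_kg_n,$$

$$\mathcal E_k=\sum_{n=1}^T\omega_n\Big(4(t_k^2-t_k)B_n(x_n^k)+\|\tilde v_n^k\|^2\Big).$$

The first term is omitted for $k=0$, so $\mathcal E_0=\sum_n\omega_n\|z_{n-1}-z_0\|^2$.

Take $\delta_n=d_n^{k+1}+g_n$ in Lemma II.3. The three sequences in that lemma are then $u_n^{k+1}-z_n$, $\tilde w_n^k$ and $\tilde v_n^{k+1}$. Using also (4), $\rho^2\le c_k$ and finally Lemma II.2, we obtain

$$\mathcal E_{k+1}+(1-\sigma)t_k\frac{\|u_T^{k+1}-z_T\|^2}{M_T^2}\le c_k\sum_n\omega_n\Big(4t_k^2B_n(x_n^{k+1})+\|\tilde w_n^k\|^2\Big)\le c_k\mathcal E_k.$$

Divide by $c_0\cdots c_k$, sum over $k$, and apply Lemma II.1:

$$\sum_{k=0}^{N-1}\rho^{-2(k+1)}t_k\,\|u_T^{k+1}-z_T\|^2\le\frac{\mathrm e^2M_T^2\,\mathcal E_0}{(1-\rho)^2}.$$

By (4), the weights on the left satisfy $\sum_{j\le k}\rho^{-2(j+1)}t_j=\rho^{-2(k+1)}t_k^2$. Step 3 therefore computes the average of the $u_T^{k+1}$ with exactly these weights. Jensen's inequality gives

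$$\|\hat z_T^N-z_T\|\le\frac{\mathrm e\,\rho^NM_T\sqrt{\mathcal E_0}}{(1-\rho)\,t_{N-1}}.$$

Finally, $(1-\rho)t_{N-1}\ge(1-\rho^N)/2$ by Lemma II.1. □

**Corollary II.7 (Choice of $r$).**

(i) *Let $\varepsilon\in\,]0,1]$, $\ell=\log(7/\varepsilon)$ and $\rho=(1+\sqrt{\ell/\tau})^{-1}$. The factor $2\mathrm e\rho^NM_T/(1-\rho^N)$ is at most $\varepsilon$ whenever*
$$N\ge2\sqrt{\tau\ell}+\ell.$$

(ii) *If $\lambda_n\equiv1$ and $1\le N<T$, then $N$ rounds of width $T$ suffice for $\|\hat z-z_T\|\le7\beta(N,T)D$.*

**Proof.** If $\rho^NM_T\le1/7$, then $\rho^N\le1/7$ and the factor is at most $7\rho^NM_T$.

(i) Put $s=\sqrt{\ell/\tau}$. Then $\sigma^{-1}-1=s^2/(1+2s)$, so $M_T\le\mathrm e^{\tau s^2}=\mathrm e^\ell$. The inequality $\log(1+s)\ge2s/(2+s)$ gives $\rho^N\le\mathrm e^{-2\ell}$.

(ii) Here $\rho^NM_T=\rho^{N-T}(2-\rho)^{-T}$. Its minimum is $\beta(N,T)$, attained at $\rho=2(T-N)/(2T-N)$. Use this $\rho$ if $\beta\le1/7$, and return $z_0$ otherwise. □

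Note that $-\log\beta$ equals $2T-N$ times the relative entropy of $\mathrm{Bernoulli}(T/(2T-N))$ with respect to $\mathrm{Bernoulli}(1/2)$. Pinsker's inequality gives the bound in (3), and a Taylor expansion gives

$$-\log\beta(N,T)=\frac{N^2}{4T}\big(1+O(N/T)\big).\tag{7}$$

## III. Adaptivity and stochastic schemes

### A. Adaptive to every problem

In this subsection $z_T$ denotes the $T$-th FBS iterate for $(\mathcal P)$. A call evaluates $\nabla F$, $\mathrm{prox}_{\gamma R}$ or $\Phi$. Let $D_0=\mathrm{dist}(z_0,\mathrm{Argmin}\,\Phi)$.

**Theorem III.1 (Speed-up on each instance).** *Let $N\ge2$. There is a method with $N+4$ rounds of width $8N^2$, given only $z_0$, $L$ and $N$, whose output satisfies*

$$\Phi(\hat x)\le\Phi(z_T)+98\,LD_0^2\exp\Big(-\frac{N^2}{8T}\Big)\qquad\text{for every }T\ge1.$$

**Remark III.2.** Suppose that FBS enters a linear regime after $T_0$ steps, say $\Phi(z_T)-\min\Phi\le LD_0^2(1-\alpha/L)^{T-T_0}$ for $T\ge T_0$. Then accuracy $\varepsilon LD_0^2$ takes

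$$O\Big(\sqrt{T_0\log(1/\varepsilon)}+\sqrt{L/\alpha}\,\log(1/\varepsilon)\Big)$$

rounds. This is the accelerated local rate sought in [1], with no estimate of $\alpha$, and the transient is shortened as well. Similarly, an FBS rate $O(T^{-a})$, for any $a>0$, becomes $O((N^{-2}\log N)^a)$.

**Proof.** Compute $\nabla F(z_0)$, and move the linear function $\langle\nabla F(z_0),\cdot\rangle$ from $F$ to $R$. This leaves the FBS iterates unchanged, and the forward map now fixes $z_0$. By non-expansiveness, all FBS iterates and their forward images lie within $2D_0$ of $z_0$. So $T'$ steps of FBS form a chain of length $2T'$ with $D\le2D_0$.

Treat all horizons $T'=1,2,4,\dots$ simultaneously, up to the first one that is at least $N^2$. If $2T'\le N$, evaluate the chain directly. Otherwise use Corollary II.7(ii). This gives points within $14D_0\mathrm e^{-N^2/(8T')}$ of $z_{T'}$. Apply one FBS step to each point, and return the result with the smallest objective value.

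By [3, Lemma 2.3], an FBS step $y\mapsto y^+$ satisfies $\Phi(y^+)\le\Phi(x)+\frac L2\|y-x\|^2$ for all $x$. In particular, $\Phi(z_T)$ is non-increasing. For $T\le N^2$, choose $T'\in[T,2T[$ and $x=z_{T'}$. For $T>N^2$, the claim follows from $\Phi(\hat x)\le\Phi(z_1)\le\min\Phi+LD_0^2/2$. □

### B. Stochastic gradient and Langevin schemes

Consider $z_n=z_{n-1}-\gamma_n\nabla F_n(z_{n-1})$, where $F_n$ is convex with an $L_n$-Lipschitz gradient and $0<\gamma_n\le1/L_n$. This is a chain with $\lambda_n=\gamma_nL_n$. Once its samples have been drawn, a run of stochastic gradient descent is therefore reproduced in $\lceil2\sqrt{\tau\ell}+\ell\rceil$ rounds, where $\tau=\sum_n\gamma_nL_n$. The number of steps affects only the width.

**Corollary III.3 (Sampling).** *Let $F:\mathbb R^d\to\mathbb R$ be $\alpha$-strongly convex with an $L$-Lipschitz gradient and known minimiser $z_0$. Put $\kappa=L/\alpha$ and $\mu\propto\mathrm e^{-F}$. For $\varepsilon\in\,]0,1[$, one can generate $\hat z$ with*

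$$W_2(\mathrm{law}(\hat z),\mu)\le5\varepsilon\sqrt{d/\alpha}$$

*in $\lceil(2\sqrt\kappa+1)\log(7/\varepsilon)\rceil$ rounds, each of $T=\lceil3\kappa^2\varepsilon^{-2}\log(1/\varepsilon)\rceil$ gradient evaluations.*

**Proof.** Let $z_n=z_{n-1}-\gamma\nabla F(z_{n-1})+\sqrt{2\gamma}\,\xi_n$, with independent standard Gaussian $\xi_n$ and $\gamma=\varepsilon^2\alpha/(3L^2)$. The noise adds a linear term to $F$ at each step. So this is a chain with $\tau=\gamma LT\le\kappa\log(7/\varepsilon)$.

For $\gamma\le2/(\alpha+L)$, [21, Theorem 1] states that

$$W_2(\mathrm{law}(z_n),\mu)\le(1-\alpha\gamma)^nW_2(\delta_{z_0},\mu)+1.65\,\kappa\sqrt{\gamma d}.$$

Integration by parts and strong convexity give $W_2(\delta_{z_0},\mu)\le\sqrt{d/\alpha}$. Hence $W_2(\mathrm{law}(z_T),\mu)\le2\varepsilon\sqrt{d/\alpha}$, and $\mathbb E\|z_n-z_0\|^2\le9d/\alpha$ for all $n$. The weights in (6) are deterministic, so Corollary II.7(i) gives $\mathbb E\|\hat z_T^N-z_T\|^2\le9\varepsilon^2d/\alpha$. □

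For comparison, the Picard parallelisation in [22] uses a number of rounds that is linear in $\kappa$, up to logarithms. It works under weaker assumptions and controls stronger metrics.

## IV. Lower bounds

In this section $1\le N<T$, $\lambda_n\equiv1$ and $\beta=\beta(N,T)$. A method may be randomised, and may perform arbitrary measurable computations between rounds.

**Theorem IV.1 (Optimality).** *For every width $K$ there is a dimension in which each $N$-round method of width $K$ has the following two limitations.*

(i) *There is a chain* (1) *on which its output satisfies, with probability at least $3/4$,*
$$\|\hat z-z_T\|\ge2^{-10}(1+N/\sqrt T)^{-7/2}\,\beta D>0.$$

(ii) *Suppose that a call returns a function value and a gradient. There is a convex $F$ with a $1$-Lipschitz gradient that gradient descent with unit steps minimises exactly in $T+1$ steps, while, with probability at least $3/4$,*
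$$F(\hat z)-\min F\ge2^{-15}T^{-8}\beta^2D_0^2>0.$$

**Remark IV.2.** Combine part (i), Corollary II.7(ii) and (7). When $\varepsilon\to0$ and $\log(1/\varepsilon)=o(T)$, the optimal number of rounds is

$$(2+o(1))\sqrt{T\log(1/\varepsilon)}.$$

Part (ii) is sharp up to a power of $T$. Indeed, the minimising $\rho$ in Corollary II.7(ii) has $\sigma\ge1/T$, so $\beta(N,T+1)\le T\beta$. Our method thus achieves error at most $98T^2\beta^2D_0^2$ on every such function.

### A. A random walk

Let $S_0=0$, and let $S_n$ have independent increments equal to $1-j$ with probability $2^{-j-1}$, for $j=0,1,\dots$ The increments have mean $0$ and variance $2$. Put

$$\zeta_{n,i}=\mathbb P(S_n\ge i),\qquad \pi_{n,i}=\mathbb P(S_n=i),\qquad \Delta=T^{1/4}.$$

Conditioning on the last increment gives $2\zeta_{n,i+1}=\zeta_{n-1,i}+\zeta_{n,i+2}$, that is,

$$\zeta_{n,i}-\zeta_{n-1,i}=\pi_{n,i}-\pi_{n,i+1}.\tag{8}$$

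For $n\le T$ we also have

$$\sum_{i\ge1}\zeta_{n,i}^2\le\mathbb E\max(S_n,0)\le\tfrac12\sqrt{2n}\le\Delta^2.\tag{9}$$

**Lemma IV.3 (The tail).** *Let $\chi=1+N/\sqrt T$ and $\Sigma^2=\sum_{i>N}\zeta_{T,i}^2$. Then $\pi_{T,i}$ is non-increasing for $i\ge1$, and*

$$\pi_{T,N+1}\ge\frac{\beta}{4T^{3/2}},\qquad \Sigma\ge2^{-9}\chi^{-7/2}\beta\Delta.$$

**Proof.** The variable $T-S_T$ is negative binomial. For $1\le i<T$, this gives

$$\pi_{T,i}=\frac{T}{2T-i}\binom{2T-i}{T}2^{-(2T-i)},\qquad \frac{\pi_{T,i+1}}{\pi_{T,i}}=\frac{2(T-i)}{2T-i-1}\in\Big[1-\frac iT,\,1\Big].$$

The standard estimate $\binom nm\ge(2n)^{-1/2}n^nm^{-m}(n-m)^{m-n}$ yields $\pi_{T,N}\ge\beta/(4\sqrt T)$. The first two claims follow.

Let $J=\lfloor\sqrt T/(4\chi)\rfloor$. If $J=0$, then $\sqrt T<4\chi$, and

$$\Sigma^2\ge\pi_{T,N+1}^2\ge2^{-18}\chi^{-7}\beta^2\sqrt T.$$

If $J\ge1$, then $N+2J\le\chi\sqrt T\le T/4$. For $N\le i\le N+2J$, the ratio bound gives

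$$\pi_{T,i}\ge(1-2J\chi/\sqrt T)\,\pi_{T,N}\ge\pi_{T,N}/2.$$

Hence $\zeta_{T,i}\ge J\pi_{T,N}/2$ for $N<i\le N+J$. Since $J\ge\sqrt T/(8\chi)$, we get $\Sigma^2\ge2^{-15}\chi^{-3}\beta^2\sqrt T$. □

### B. A hard chain

Let $e_1,\dots,e_T$ be orthonormal in $\mathbb R^d$. Write $e_0=0$ and $x[i]=\langle x,e_i\rangle$. For $\theta\in\,]0,1[$, define

$$z_n=\theta^n\sum_{i=1}^T\zeta_{n,i}e_i\quad(0\le n\le T),\qquad z_{T+1}=z_T.$$

Then $z_0=0$, and $\|z_n\|\le\Delta$ by (9). For $1\le i\le n\le T$, put

$$a_{n,i}=\sum_{j\ge i}\big(z_n[j]-z_{n-1}[j]\big),\qquad b_{n,i}=\theta^n\pi_{n,i}.$$

By (8), $a_{n,i}=b_{n,i}-\theta^{n-1}(1-\theta)\sum_{j\ge i}\zeta_{n-1,j}$. Thus $a_{n,i}\le b_{n,i}$, strictly when $i<n$. Fix $\theta$ so close to $1$ that $\theta^T\ge3/4$ and all $a_{n,i}>0$.

Set $a_*=b_{T,N+1}/2$, and choose $\nu>0$ such that

$$2\nu<a_*,\qquad \nu\sqrt T\le\Sigma/4,\qquad 2\nu<b_{n,i}-a_{n,i}\quad(i<n).\tag{10}$$

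Define

$$G_{n,j}=\sum_{i=1}^ja_{n,i}(e_{i-1}-e_i)\quad(1\le j\le n\le T),\qquad G_{T+1,j}=-a_*e_j\quad(0\le j\le N+1),$$

and, for $1\le n\le T+1$,

$$h_{n,j}(x)=\langle G_{n,j},x-z_n\rangle,\qquad \varphi_n(x)=\max\Big\{3\|x\|-4\Delta,\ \max_jh_{n,j}(x)\Big\}.$$

The number $\langle G_{n,j},z_n\rangle$ does not depend on the choice of the orthonormal family. So $h_{n,j}$ depends only on $e_1,\dots,e_j$. Since $\|G_{n,j}\|\le2$, we have

$$h_{n,j}(x)\le2\|x\|+2\Delta,\qquad \varphi_n(x)\le3\|x\|+2\Delta.\tag{11}$$

All the $h_{n,j}$ vanish at $z_n$, and so does $\varphi_n$. Moreover, $z_{n-1}-z_n$ equals $G_{n,n}$ for $n\le T$, and equals $G_{T+1,0}=0$ for $n=T+1$. Therefore

$$z_{n-1}-z_n\in\partial\varphi_n(z_n),\qquad\text{that is,}\qquad z_n=\mathrm{prox}_{\varphi_n}(z_{n-1}).\tag{12}$$

### C. A single hard function

We merge the $\varphi_n$ by adding a coordinate $s$ that acts as a clock. Let $V=9\sqrt\Delta$ and, for real $m\ge1$,

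$$C_m(s)=Vms-V^2(2m^3-3m^2+1)/12.$$

Then $\partial_mC_m(s)=Vs-V^2m(m-1)/2$ and $\partial_m^2C_m(s)\le-V^2/2$.

Put $m_n=T+2-n$. Let $\psi(s,x)$ be the maximum of the following convex functions:

- the *stages* $C_{m_n}(s)+\varphi_n(x)$, for $1\le n\le T$;
- the *last stage* $V\max(s,0)+\varphi_{T+1}(x)$;
- the *separators* $C_{m+1/2}(s)+3\|x\|+2\Delta$, for $m=1,\dots,T$.

Since $C_1(s)=Vs$, the last stage has the same form as the others when $s\ge0$. Let $F$ be the Moreau envelope of $\psi$. Its gradient is $1$-Lipschitz, and $\mathrm{Id}-\nabla F=\mathrm{prox}_\psi$. A call to $F$ is determined by the proximal point of $\psi$ and the value of $\psi$ there.

*a) Gradient descent follows the chain.* Let $s_n=Vm_n(m_n-1)/2$, so that $s_{n-1}-s_n=Vm_n$. The map $m\mapsto C_m(s_n)$ is maximal at $m_n$. At every other multiple of $1/2$ in $[1,\infty[$ it is smaller by at least $V^2/16>5\Delta$. By (11), stage $n$ therefore attains the maximum at $(s_n,z_n)$. Together with (12), this gives

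$$(s_n,z_n)=\mathrm{prox}_\psi(s_{n-1},z_{n-1}),\qquad 1\le n\le T+1.$$

Also $\psi\ge\varphi_{T+1}\ge0$ and $\psi(s_{T+1},z_{T+1})=0$. So gradient descent from $(s_0,0)$ reaches a minimiser in $T+1$ steps, and

$$\min F=0,\qquad 0<D_0\le s_0+\Delta\le15\,T^{17/8}.\tag{13}$$

*b) At most one stage is active at any point.* If $s<0$, then $C_m(s)$ is strictly decreasing in $m$. By (11), each stage $n\le T$ is then exceeded by the separator of index $m_n-1/2$.

If $s\ge0$, suppose that stages of indices $m<m'$ are both active. Strict concavity gives $C_{m+1/2}(s)>\min\{C_m(s),C_{m'}(s)\}$. By (11), this separator exceeds one of the two stages, a contradiction.

### D. One direction per round

The *truncation at level $k$* of $\varphi_n$ or $\psi$ is obtained by deleting every $h_{n,j}$ with $j>k$. It depends only on $e_1,\dots,e_k$. Call $x$ *$k$-blind* if

$$\|x\|>9\Delta\qquad\text{or}\qquad |x[i]|\le\nu\ \text{ for all }i>k.$$

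**Lemma IV.4 (Hiding).** *If $x$ is $k$-blind, then a call to $\varphi_n$ at $x$, or to $\psi$ at $(s,x)$, has the same answer as for the truncation at level $k+1$.*

**Proof.** Let $x^+$ be the $x$-component of the proximal point. It suffices to show that no deleted piece is active at the proximal point, for then the two functions agree near it.

The functions are $3$-Lipschitz in $x$. If $\|x\|>9\Delta$, then $\|x^+\|>6\Delta$, and by (11) no $h_{n,j}$ is active.

Now suppose that $|x[i]|\le\nu$ for all $i>k$. Active pieces $h_{n,j}$ occur for at most one $n$. Assume that the largest active index $j$ satisfies $j\ge k+2$.

Every other term depends on $x$ through a positive multiple of $\|x\|$. The optimality condition therefore gives $x^+=\vartheta(x-g)$ with $\vartheta\in[0,1]$. Here $g$ is a non-negative combination of the $G_{n,i}$ with $i\le j$, of total weight at most $1$.

If $n\le T$, this implies $g[j]\le0$ and $g[j-1]\ge-a_{n,j-1}$. Hence $x^+[j-1]-x^+[j]\le a_{n,j-1}+2\nu$, and (10) gives

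$$h_{n,j}(x^+)-h_{n,j-1}(x^+)=a_{n,j}\big(x^+[j-1]-x^+[j]-b_{n,j-1}\big)<0.$$

If $n=T+1$, the same computation bounds this difference by $a_*(a_*+2\nu-b_{T,j-1})$. This is negative because $b_{T,j-1}\ge b_{T,N+1}=2a_*$.

In both cases $h_{n,j}$ is not active, a contradiction. □

**Proof of Theorem IV.1.** Draw $(e_1,\dots,e_T)$ uniformly among orthonormal families. Run the method, answering round $k=1,\dots,N$ with the truncation at level $k$. The queries of round $k+1$ then depend only on $e_1,\dots,e_k$ and the random seed. The output does too, with $k=N$.

Given these data, each $e_i$ with $i>k$ is uniform on the unit sphere of a space of dimension $d-k$. For a point with $\|x\|\le9\Delta$, Chebyshev's inequality gives

$$\mathbb P(|x[i]|>\nu)\le\frac{81\Delta^2}{\nu^2(d-T)}.$$

There are at most $(NK+1)T$ such events. For large $d$, with probability at least $3/4$, every query of round $k+1$ is $k$-blind and the output is $N$-blind. On this event, Lemma IV.4 and induction show that the run coincides with the run on the true instance.

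By averaging, there is a fixed family for which the true output has an $N$-blind $x$-component $\hat x$ with probability at least $3/4$.

(i) If $\|\hat x\|>9\Delta$, then $\|\hat x-z_T\|\ge8\Delta\ge\Sigma$. Otherwise,

$$\|\hat x-z_T\|\ge\theta^T\Sigma-\nu\sqrt T\ge\Sigma/2.$$

The claim follows from Lemma IV.3 and $0<D\le\Delta$.

(ii) If $\|\hat x\|>9\Delta$, the bound $\psi\ge3\|x\|-4\Delta$ gives $F(\hat z)\ge23\Delta-9/2\ge a_*^2$. Otherwise, use $\psi\ge h_{T+1,N+1}$ and $z_T[N+1]\ge2a_*$ to obtain

$$F(\hat z)\ge a_*(2a_*-\nu)-a_*^2/2\ge a_*^2.$$

By Lemma IV.3 and (13), $a_*\ge\beta/(11T^{3/2})\ge\beta D_0/(165T^4)$. Since $165^2<2^{15}$, the proof is complete. □

**Remark IV.5.** We have determined the optimal number of rounds, but not the smallest width that attains it. With width $K\le T$, one can apply Algorithm 1 to consecutive blocks of length $K$. By non-expansiveness the errors add, so $O(T\sqrt{\log(T/\varepsilon)/K})$ rounds suffice. We do not know whether this dependence on $K$ can be improved.
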